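# A Hybrid Subgradient Algorithm for Nonexpansive Mappings and Equilibrium Problems: Counterexamples and a Short Proof of a Corrected Theorem

Claude

*Autonomous unpublished manuscript*

**Abstract.** A theorem of Anh and Muu asserts that a one-projection subgradient algorithm converges strongly, in any real Hilbert space, to a solution of an equilibrium problem that is also a fixed point of a nonexpansive mapping. We show that this theorem is false, so no proof at full strength exists, and we give a short proof of a corrected version. Under the original assumptions, the projections of the iterates onto the solution set converge strongly. Under two further assumptions, one on paramonotonicity and one on the subgradients, the iterates converge weakly to the same point, and strongly in finite dimension. Neither assumption can be deleted, even in the plane. With both in force, strong convergence can still fail in every infinite-dimensional Hilbert space.

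**AMS 2010 Mathematics subject classification:** 65K10, 65K15, 90C25, 90C33.

**Keywords.** Equilibrium problem, nonexpansive mapping, paramonotonicity, weak convergence, counterexample.

## 1 Introduction

Let $C$ be a nonempty closed convex set in a real Hilbert space $\mathcal H$, and let $T:C\to C$ be *nonexpansive*, that is, $\|T(x)-T(y)\|\le\|x-y\|$ for all $x,y\in C$. Its fixed points form a closed convex set $Fix(T)$. Given an open convex set $\Delta\supseteq C$ and a bifunction $f:\Delta\times\Delta\to\mathbb R$, the equilibrium problem reads

$$\text{find } x^*\in C \text{ with } f(x^*,y)\ge0 \text{ for every } y\in C. \qquad EP(C,f)$$

We write $Sol(C,f)$ for its solution set and seek a point of

$$S:=Sol(C,f)\cap Fix(T).$$

The bifunction $f$ is called

(i) *pseudomonotone on $C$ with respect to $x$* if, for $y\in C$, $f(x,y)\ge0$ implies $f(y,x)\le0$;

(ii) *pseudomonotone on $C$* if (i) holds for every $x\in C$.

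Santos and Scheimberg [10] solved $EP(C,f)$ in finite dimension by a subgradient method with one projection per step. Anh and Muu [2] combined that method with a Mann step for $T$. Their Theorem 3.1 asserts that the resulting sequences $\{x^k\}$, $\{y^k\}$ and the projections $\{P_S(x^k)\}$ converge strongly to one point of $S$. (Our numbering and hypotheses are those of the manuscript version of [2].)

This assertion cannot hold. For $f=0$, the algorithm includes the iteration $x^{k+1}=\frac12(x^k+T(x^k))$, which Genel and Lindenstrauss [6] showed need not converge strongly. Three steps of the proof in [2] fail.

- Claim 5 applies an inequality for $P_S$ that requires $T(y^k)\in S$.
- Claim 3 uses pseudomonotonicity with respect to a point not yet known to be a solution.
- Claim 2 uses $\beta_k/\max\{\lambda_k,\|w^k\|\}\ge\beta_k/\lambda_k$, whereas the reverse inequality holds.

Each of these corresponds to a counterexample in Section 4.

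Weak convergence has been stated for related algorithms by Muu and Le [8, Theorem 1] and by Hieu [7, Theorem 3.4]. Those arguments produce one weak cluster point that is a solution, but do not justify the passage to the remaining cluster points. For convex minimization without $T$, Alber, Iusem and Solodov [1] handle all cluster points using the bound $\|x^{k+1}-x^k\|\le\beta_k$, where $\beta_k$ is the step parameter. The Mann step destroys that bound.

Our aim is a short and complete proof of a correct form of the theorem. The assertion on $\{P_S(x^k)\}$ holds under the original assumptions. Weak convergence of the iterates holds once $B_1$ and $B_2$ below are added, and it is strong in finite dimension.

The proof starts from a single descent inequality and needs neither of the two lemmas quoted in [2]. Its main observation is that, although the iterates may move by more than $\beta_k$, their distance to any fixed point of $T$ *increases* by at most $\beta_k$. We know of no earlier complete proof of weak convergence for this algorithm.

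Section 2 sets out the assumptions and the algorithm. The corrected theorem is proved in Section 3, and Section 4 contains the counterexamples.

## 2 Preliminaries

The symbols $\to$ and $\rightharpoonup$ denote strong and weak convergence. We use the following standard facts [3]. The metric projection $P_K$ onto a nonempty closed convex set $K$ is nonexpansive, and for $x\in\mathcal H$ and $y\in K$,

$$\langle x-P_K(x),\,y-P_K(x)\rangle\le0, \tag{2.1}$$

$$\|x-P_K(x)\|^2+\|y-P_K(x)\|^2\le\|x-y\|^2. \tag{2.2}$$

For $x,y\in\mathcal H$ and $\delta\in[0,1]$,

$$\|\delta x+(1-\delta)y\|^2=\delta\|x\|^2+(1-\delta)\|y\|^2-\delta(1-\delta)\|x-y\|^2. \tag{2.3}$$

For $x\in C$ and $\epsilon\ge0$, we write $w\in\partial_\epsilon f(x,\cdot)(x)$ when

$$\langle w,y-x\rangle\le f(x,y)-f(x,x)+\epsilon\qquad\text{for all } y\in C. \tag{2.4}$$

One may instead require (2.4) for all $y\in\Delta$. The theorem and the counterexamples below are valid under both conventions.

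The assumptions of [2] are these.

$A_1$. For every $x\in C$, the function $f(x,\cdot)$ is convex on $C$ and vanishes at $x$.

$A_2$. $\partial_\epsilon f(x,\cdot)(x)\neq\emptyset$ whenever $x\in C$ and $\epsilon>0$.

$A_3$. If $p\in Sol(C,f)$ and $y\in C$, then $f(y,p)\le0$. If moreover $f(y,p)=f(p,y)=0$, then $y\in Sol(C,f)$.

$A_4$. For every $y\in C$, the function $f(\cdot,y)$ is weakly upper semicontinuous on $\Delta$.

$A_5$. $S\ne\emptyset$.

The parameters satisfy

$$\begin{cases}0<\underline\lambda<\lambda_k<\overline\lambda,\qquad 0<a<\delta_k<b<1,\qquad\beta_k>0,\qquad\epsilon_k\ge0,\\[2pt] \sum_k\beta_k=\infty,\qquad\sum_k\beta_k^2<\infty,\qquad\sum_k\beta_k\epsilon_k<\infty.\end{cases} \tag{2.5}$$

The further requirement $\delta_k\to1/2$ of [2] will not be needed. From a point $x^0\in C$, the algorithm generates

$$\begin{cases}w^k\in\partial_{\epsilon_k}f(x^k,\cdot)(x^k),\qquad\gamma_k=\max\{\lambda_k,\|w^k\|\},\qquad\alpha_k=\beta_k/\gamma_k,\\[2pt] y^k=P_C(x^k-\alpha_kw^k),\qquad x^{k+1}=\delta_kx^k+(1-\delta_k)T(y^k).\end{cases} \tag{2.6}$$

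The two additional assumptions are as follows.

$B_1$. For some $p\in S$, every $y\in C$ with $f(y,p)=0$ belongs to $Sol(C,f)$.

$B_2$. At least one of the following holds:

- (i) the sequence $\{w^k\}$ is bounded;
- (ii) the subgradient inequality (2.4) defining $w^k$ holds for all $y\in\Delta$, and $f(\cdot,y)$ is weakly upper semicontinuous on $C$ for every $y\in\Delta$.

Assumption $B_1$ follows from $A_3$ and $A_5$ when $f$ is pseudomonotone on $C$, which is what the proof in [2] uses. Indeed, $f(y,p)=0$ then gives $f(p,y)\le0$, and so $f(p,y)=0$. A condition of this form appears in [7]. Assumption $B_2$(i) is the usual one for such methods [7, 10], while $B_2$(ii) extends $A_4$ from $y\in C$ to $y\in\Delta$ and assumes no bound.

The next lemma, proved by Minty's classical argument, shows that $P_S$ is well defined.

**Lemma 2.1** *Under $A_1$, $A_3$ and $A_4$, the set $S$ is closed and convex.*

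*Proof.* The set $Sol(C,f)$ is closed by $A_4$. By $A_3$ it lies in $M:=\{z\in C: f(y,z)\le0\ \ \forall y\in C\}$, which is convex by $A_1$. Conversely, let $z\in M$, $y\in C$, and $z_t=z+t(y-z)$ with $0<t<1$. Then

$$0=f(z_t,z_t)\le tf(z_t,y)+(1-t)f(z_t,z)\le tf(z_t,y).$$

Dividing by $t$ and letting $t\to0$ gives $f(z,y)\ge0$, by $A_4$. Thus $Sol(C,f)=M$, and it remains to intersect with $Fix(T)$. □

## 3 Convergence Analysis

**Theorem 3.1** *Assume $A_1$–$A_5$ and (2.5), and let $\{x^k\}$, $\{y^k\}$ be generated by (2.6).*

*(a) The sequence $\{P_S(x^k)\}$ converges strongly to a point $\bar x\in S$.*

*(b) If $B_1$ and $B_2$ hold, then $x^k\rightharpoonup\bar x$ and $y^k\rightharpoonup\bar x$.*

*(c) If $B_1$ and $B_2$ hold and $\{x^k\}$ has a strongly convergent subsequence, then $x^k\to\bar x$ and $y^k\to\bar x$. Such a subsequence exists when $\dim\mathcal H<\infty$ and, more generally, when $T$ maps bounded subsets of $C$ to relatively compact sets.*

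We divide the proof into four claims. Since $x^k\in C$ and $\alpha_k\|w^k\|\le\beta_k$, we have

$$\|y^k-x^k\|\le\beta_k\to0. \tag{3.1}$$

Put $\eta_k:=\beta_k^2+2\beta_k\epsilon_k/\underline\lambda$ and $r_k:=\sum_{j\ge k}\eta_j$, so that $r_k\to0$ by (2.5). For $p\in S$, put $g_k:=\langle w^k,x^k-p\rangle+\epsilon_k$. By $A_3$ and (2.4),

$$0\le-f(x^k,p)\le g_k. \tag{3.2}$$

**Claim 1.** For each $p\in S$, the sequence $\{\|x^k-p\|^2+r_k\}$ is nonincreasing and $\sum_k\alpha_kg_k<\infty$. Moreover, $\|x^k-T(x^k)\|\to0$.

*Proof of Claim 1.* Both $T$ and $P_C$ are nonexpansive and fix $p$, so

$$\|T(y^k)-p\|^2\le\|x^k-p-\alpha_kw^k\|^2\le\|x^k-p\|^2-2\alpha_kg_k+\eta_k.$$

Hence, by (2.3),

$$\|x^{k+1}-p\|^2+2(1-b)\alpha_kg_k+a(1-b)\|x^k-T(y^k)\|^2\le\|x^k-p\|^2+\eta_k. \tag{3.3}$$

This gives the monotonicity. Summing (3.3) gives $\sum_k\alpha_kg_k<\infty$ and $\|x^k-T(y^k)\|\to0$. Finally, $\|x^k-T(x^k)\|\le\|x^k-T(y^k)\|+\beta_k$ by (3.1).

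In particular, $\{x^k\}$ is bounded and $\lim_k\|x^k-p\|$ exists for every $p\in S$.

**Claim 2.** The points $z^k:=P_S(x^k)$ converge strongly to some $\bar x\in S$.

*Proof of Claim 2.* This is the standard argument for Fejér-type sequences [5, 7, 11]. Let $s_k:=\|x^k-z^k\|^2+r_k$. For $m>k$, inequality (2.2) and Claim 1 with $p=z^k$ give

$$\|z^m-z^k\|^2+s_m\le\|x^m-z^k\|^2+r_m\le s_k.$$

So $\{s_k\}$ is nonincreasing and nonnegative, hence convergent. The same inequality then shows that $\{z^k\}$ is a Cauchy sequence in the closed set $S$. This proves (a).

From now on, $B_1$ and $B_2$ are assumed, and $p$ is the point given by $B_1$.

**Claim 3.** There are indices $m(k)\ge k$ such that, as $k\to\infty$,

$$f(x^{m(k)},p)\to0\qquad\text{and}\qquad\sum_{k\le j<m(k)}\beta_j\to0.$$

*Proof of Claim 3.* We first show that $\gamma_k\le L(1+g_k)$ for some constant $L$. This is clear under $B_2$(i). Under $B_2$(ii), take any $\xi\in\mathcal H$ and choose $t>0$ with $p+t\xi\in\Delta$. The subgradient inequality at this point reads

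$$t\langle w^k,\xi\rangle\le f(x^k,p+t\xi)+g_k.$$

The values $f(x^k,p+t\xi)$ are bounded above, by weak upper semicontinuity and the boundedness of $\{x^k\}$. Hence $\sup_k\langle w^k/(1+g_k),\xi\rangle<\infty$ for every $\xi$. By the uniform boundedness principle, $\{w^k/(1+g_k)\}$ is bounded, and $L$ exists.

Set $h_k:=g_k/(1+g_k)$. Then $\sum_k\beta_kh_k\le L\sum_k\alpha_kg_k<\infty$, so we can choose positive numbers $\theta_k\to0$ with $\sum_{j\ge k}\beta_jh_j\le\theta_k^2$. Because $\sum_j\beta_j=\infty$, there is a first index $m(k)\ge k$ with $h_{m(k)}\le\theta_k$. Thus $g_{m(k)}\to0$, and (3.2) gives the first limit. The second follows from

$$\sum_{k\le j<m(k)}\beta_j\le\frac1{\theta_k}\sum_{j\ge k}\beta_jh_j\le\theta_k.$$

**Claim 4.** Every weak cluster point $u$ of $\{x^k\}$ equals $\bar x$.

*Proof of Claim 4.* Let $x^{k_i}\rightharpoonup u$ and $m_i:=m(k_i)$. After passing to a subsequence, $x^{m_i}\rightharpoonup v$ for some $v$. Both $u$ and $v$ lie in $C$.

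They are also fixed points of $T$, by the usual demiclosedness computation. Indeed, $\|x^k-T(u)\|\le\|x^k-T(x^k)\|+\|x^k-u\|$, so Claim 1 yields

$$\|u-T(u)\|^2=\lim_i\big(\|x^{k_i}-T(u)\|^2-\|x^{k_i}-u\|^2\big)\le0,$$

and likewise for $v$. Claim 3 and $A_4$ give $f(v,p)\ge0$. Hence $f(v,p)=0$ by $A_3$, and $v\in S$ by $B_1$.

Since $T(u)=u$, (3.1) gives, for every $j$,

$$\|x^{j+1}-u\|\le\delta_j\|x^j-u\|+(1-\delta_j)\|y^j-u\|\le\|x^j-u\|+\beta_j.$$

Summing over $k_i\le j<m_i$ and using Claim 3, we obtain

$$\|x^{m_i}-u\|\le\|x^{k_i}-u\|+o(1). \tag{3.4}$$

Now consider the identity that underlies Opial's argument [9]:

$$2\langle x^{m_i}-x^{k_i},v-u\rangle=\big(\|x^{m_i}-u\|^2-\|x^{k_i}-u\|^2\big)+\big(\|x^{k_i}-v\|^2-\|x^{m_i}-v\|^2\big).$$

The left side tends to $2\|v-u\|^2$. The first bracket has upper limit at most $0$, by (3.4) and boundedness. The second tends to $0$, because $v\in S$ and so $\|x^k-v\|$ converges. Therefore $u=v\in S$.

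By (2.1), $\langle x^{k_i}-z^{k_i},u-z^{k_i}\rangle\le0$. Since $z^{k_i}\to\bar x$ strongly, the limit is $\|u-\bar x\|^2\le0$, which proves the claim.

As $\{x^k\}$ is bounded, Claim 4 and (3.1) prove (b). In (c), a strongly convergent subsequence must have limit $\bar x$, so the convergent sequence $\{\|x^k-\bar x\|\}$ tends to $0$. Then $y^k\to\bar x$ by (3.1). Finally, if $\{T(x^k)\}$ is relatively compact, such a subsequence exists because $\|x^k-T(x^k)\|\to0$. □

## 4 Counterexamples

In all three examples we take $\lambda_k=1$, $\delta_k=\frac12$, $\beta_k=\frac1{k+1}$ and $\epsilon_k=0$. These satisfy all the parameter restrictions of [2].

**Example 4.1** *In every infinite-dimensional real Hilbert space there are data satisfying $A_1$–$A_5$, $B_1$ and $B_2$ for which $\{x^k\}$ does not converge strongly.*

The phenomenon is due to Genel and Lindenstrauss [6]. The construction below is that of Bauschke and Tung [4], with a different constant and a shorter verification. We use the Kirszbraun–Valentine theorem [3, 12]: a nonexpansive mapping from a subset of $\mathcal H$ into $\mathcal H$ has a nonexpansive extension to all of $\mathcal H$.

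Take $C=\Delta=\mathcal H$, $f=0$ and $w^k=0$. All the assumptions hold for any nonexpansive $T$ with $T(0)=0$, and (2.6) becomes $x^{k+1}=\frac12(x^k+T(x^k))$.

The space $\mathcal H$ contains an isometric copy of $L^2(\mathbb R)$. In it, the functions $e(t):\sigma\mapsto\pi^{-1/4}\exp(-(\sigma-2t)^2/2)$ satisfy $\langle e(s),e(t)\rangle=\exp(-(s-t)^2)$. Define

$$\tau_k=\frac1{2(k+1)},\qquad t_k=\sum_{j<k}\tau_j,\qquad x^k=\exp\Big(-\sum_{j<k}\tau_j^2\Big)e(t_k),\qquad q^k=x^k-x^{k+1}.$$

The norms $\|x^k\|$ decrease strictly to a positive limit, while $\lim_n\langle x^k,x^n\rangle=0$ for each $k$. A strong limit of $\{x^k\}$ would be nonzero and orthogonal to itself, so none exists.

Set $T(0)=0$ and $T(x^k)=x^{k+1}-q^k$. Then $x^{k+1}=\frac12(x^k+T(x^k))$. It remains to check that $T$ is nonexpansive on $\{0,x^0,x^1,\dots\}$, since it can then be extended to $\mathcal H$. As $x^k=x^{k+1}+q^k$, this amounts to

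$$\langle x^{n+1},q^n\rangle\ge0\quad(n\ge0),\qquad\langle x^{n+1}-x^{k+1},q^n-q^k\rangle\ge0\quad(n>k\ge0).$$

Substituting $t_n=t_{n+1}-\tau_n$ in the Gaussian inner product gives, for all $j,n\ge0$,

$$\langle x^j,q^n\rangle=\langle x^j,x^{n+1}\rangle\big(e^{2\tau_n(t_{n+1}-t_j)}-1\big).$$

In particular, $\langle x^{n+1},q^n\rangle=0$. For $n>k$, put $D:=t_{n+1}-t_{k+1}$, so that $0<D\le(n-k)/2$. Then

$$\langle x^{n+1}-x^{k+1},q^n-q^k\rangle=\langle x^{k+1},x^{n+1}\rangle\big(2-e^{D/(n+1)}-e^{-D/(k+1)}\big).$$

The first factor is positive. The second is nonnegative, because $e^s\le1/(1-s)$ for $s<1$ gives

$$e^{D/(n+1)}-1\le\frac D{n+1-D}\le\frac D{k+1+D}\le1-e^{-D/(k+1)}.$$

**Example 4.2** *Assumption $B_1$ cannot be deleted from Theorem 3.1(b) or (c).*

We modify the familiar rotation example (see [7, Remark 4]). Let $\mathcal H=C=\Delta=\mathbb R^2$, let $T$ be the identity, and let $J$ be the rotation by $\pi/2$. Put

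$$\varphi(x)=\max\{0,1-\|x\|\},\qquad f(x,y)=\langle Jx,y\rangle+\varphi(x)\big(\|y\|^2-\|x\|^2\big).$$

This bifunction is continuous, convex in $y$, and zero on the diagonal. The gradient of $f(x,\cdot)$ at $x$ is $Jx+2\varphi(x)x$, which vanishes only at $x=0$. Hence $Sol(C,f)=S=\{0\}$. Since $f(y,0)\le0$ and $f(0,y)=\|y\|^2$, assumption $A_3$ holds. So do the other assumptions $A_i$ and $B_2$(ii).

If $\|x^k\|\ge1$, then $w^k=Jx^k$ and $x^{k+1}=x^k-\frac12\alpha_kJx^k$, so $\|x^{k+1}\|\ge\|x^k\|$. Starting from $\|x^0\|\ge1$, the iterates stay at distance at least $1$ from $S$.

**Example 4.3** *Assumption $B_2$ cannot be deleted from Theorem 3.1(b) or (c).*

Let $\mathcal H=\Delta=\mathbb R^2$ and $C=[0,\infty)\times\{0\}$, and let $T$ be the identity. Put

$$f(x,y)=y_1-x_1+\psi(x_1)y_2,\qquad\psi(t)=\begin{cases}1/(t-1),&t>1,\\0,&t\le1.\end{cases}$$

For $y\in C$ we have $f(x,y)=y_1-x_1$. Thus $S=\{0\}$, and $A_1$–$A_5$ and $B_1$ hold.

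Start from $x^0=(2,0)$, and take for $w^k$ the gradient of the affine function $f(x^k,\cdot)$. If $x^k=(1+s,0)$ with $s>0$, then $w^k=(1,1/s)$, so $\alpha_k\le\beta_ks\le s$. It follows that $x^{k+1}=(1+s-\alpha_k/2,\,0)$, whose first coordinate again exceeds $1$. The iterates therefore stay at distance greater than $1$ from $S$.
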